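# Multi-Step Agentive Permissions: Designing Laws With and Without Determinacy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper extends Shi's four forms of agentive permission from actions to strategies. A *law* gives each agent an arbitrary set of compliant infinite plays. A *regulation* is a formula of a logic containing the four permissions and ATL\*. For finite transition systems with perfect information, we prove in ZFC that it is decidable whether some law implements a given regulation, even though laws can define undetermined games. If any law does, then one can be built from finite automata and a single fixed Bernstein colouring of the plays. If a Borel law does, then automata alone suffice, and this case is decidable too. A regulation for two agents separates the two cases.

## 1 Introduction

Consider two factories on a river, as in Shi [2024], and suppose that they operate indefinitely. The city announces:

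> **(R1)** *A factory may follow any policy that ensures that each of its discharges is eventually cleaned up, and no other policy.*

The city cannot enact (R1) by listing the actions permitted on each day, even if the lists depend on the past. Postponing the clean-up by one more day is always allowed, but postponing it forever is not. Compliance is a property of the whole infinite course of events. The same is true of a cap on long-run average discharge.

We call a rule that decides who has complied in each course of events a **law**. An announcement such as (R1), which says what should be permitted, is a **regulation**. The city needs to know whether some law implements its regulation, and whether that law can be written down. A factory needs to know which permissions follow from the regulation, whichever law is chosen.

The answers can be unexpected. Suppose that the fish die exactly when both factories discharge on the first day. After that, the factories take turns making visible binary decisions. The city announces:

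> **(R2)** *Nobody is in breach if the fish survive. At most one factory is in breach. Neither factory has a permitted policy that risks the death of the fish.*

Naming the culprit in advance fails, because the other factory could then discharge with impunity. Blame must therefore depend on later conduct, in such a way that neither factory can secure its own acquittal. This describes an undetermined infinite game. Hence (R2) can be implemented using the axiom of choice, but no Borel law implements it.

Shi [2024] proposes multi-step deontic constraints as a direction for future work. We study them in finite systems with perfect information, where a law may inspect the entire play. There are three contributions.

1. It is decidable whether a regulation is implemented by *any* law, with no assumption of definability, measurability, or determinacy. One Bernstein colouring is the only non-constructive ingredient ever needed (Theorem 1).
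2. If a Borel law implements a regulation, then a finite-state law does, and this is decidable. The Borel assumption can be dropped when the regulation refers to compliance only through the four permissions (Theorem 2).
3. The two notions of implementability differ, as (R2) shows (Theorem 3).

## 2 Literature Review and Notion Discussion

Shi [2024] crosses the distinction between weak and strong permission with the distinction between *ensuring* and *admitting* an outcome. That paper gives a model-checking algorithm, undefinability results, and a complete axiomatisation for constraints on single actions. We keep its four definitions and replace actions by strategies. As in its reductions to other logics, we use an Anderson–Kanger constant for compliance. Weak and strong permission for programs, with permission attached to single transitions, was studied by van der Meyden [1996]. The operator that we use to combine ensuring and admitting is a temporal version of one due to Goranko and Enqvist [2018].

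The design of social laws goes back to Shoham and Tennenholtz [1995]. Van der Hoek, Roberts, and Wooldridge [2007] treat objectives in ATL, and Huang et al. [2016] let the restrictions change over time. These laws forbid actions step by step, so their compliant plays form closed sets. This excludes (R1).

Büchi and Landweber [1969] show that finite-state *strategies* suffice for a given ω-regular winning condition. In our problem the unknown is the *winning condition*, constrained by nested statements about who can and who cannot win. Chatterjee, Henzinger, and Jobstmann [2008] solve a related problem: they construct an ω-regular assumption that makes a given specification realisable.

The closest technical work concerns monadic logic on a tree with quantifiers over sets of infinite branches. Rabin [1969] proves decidability when these sets are $F_\sigma$. For arbitrary sets the theory is undecidable [Shelah 1975; Gurevich and Shelah 1982], and it can express determinacy [Bojańczyk et al. 2014]. For Borel sets, Manthe [2024] proves decidability on the real line. Bojańczyk et al. [2026] reduce the case of the tree to a conjecture on finite-memory determinacy, but Manthe [2027] shows that the Borel theory of the tree is undecidable.

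Law design is a fragment of both undecidable theories. It has one outer block of quantifiers over sets of branches, followed by nested strategy operators. We know of no earlier decision procedure for this fragment, for Borel or for arbitrary sets. The Borel case combines Rabin's theorem with Borel determinacy. The main new step is Lemma 5, which takes the place of determinacy for arbitrary sets.

## 3 Syntax and Semantics

We work in ZFC. Let $\mathcal A$ be a finite nonempty set of agents.

**Definition 1.** A *transition system* is a tuple $(S,s_0,\Delta,M,\pi)$, where

1. $S$ is a finite set of states and $s_0\in S$;
2. $\Delta_a^s$ is a finite nonempty set of actions for each agent $a$ and state $s$;
3. $M_s\subseteq\prod_{a}\Delta_a^s\times S$ gives at least one next state for each action profile;
4. $\pi(p)\subseteq S$ for each propositional variable $p$.

A *history* $h$ of length $|h|=n$ is a sequence $s_0\delta_1s_1\dots\delta_ns_n$ with $(\delta_i,s_i)\in M_{s_{i-1}}$. The histories form a finitely branching tree $H$. Its infinite branches are the *plays*, and $\Omega$ is the set of plays. We write $\rho|n$ for the prefix of $\rho$ of length $n$, and $[h]$ for the set of plays through $h$. The sets $[h]$ generate a compact metrisable topology on $\Omega$.

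**Definition 2.** A *verdict* is a set of agents, namely those who have complied. Let $V$ be the set of verdicts, in some fixed linear order. A *law* is any function $D:\Omega\to V$. Put $D_a=\{\rho\mid a\in D(\rho)\}$. The law is *Borel* if every $D_a$ is Borel, and *finite-state* if every $D_a$ is ω-regular.

Let $B\subseteq\mathcal A$. A *$B$-choice* at $h$ is the set of children of $h$ obtained by fixing an action for each member of $B$. The $B$-choices partition the children of $h$. A *$B$-strategy at $h$* is a subtree $K$ with root $h$ in which the children of every node form a $B$-choice.

For a subtree $K$, let $[K]$ be the closed set of plays that follow $K$ from its root onwards. Let $K_u$ be the part of $K$ with root $u$.

*Formulae* $\varphi$ and *goals* $\gamma$ are defined by

$$\varphi:=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle B\rangle(\gamma;\gamma,\dots,\gamma),$$

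$$\gamma:=\varphi\mid d_a\mid\neg\gamma\mid\gamma\vee\gamma\mid\mathsf X\gamma\mid\gamma\,\mathsf U\,\gamma .$$

The list after the semicolon may be empty.

**Definition 3.** Given a law $D$, formulae are evaluated at histories, and goals at pairs of a play and a time:

1. $h\Vdash p$ if the last state of $h$ is in $\pi(p)$;
2. $\rho,i\Vdash\varphi$ if $\rho|i\Vdash\varphi$;
3. $\rho,i\Vdash d_a$ if $\rho\in D_a$;
4. $h\Vdash\langle B\rangle(\alpha;\beta_1,\dots,\beta_k)$ if some $B$-strategy at $h$ ensures $\alpha$ and admits each $\beta_j$.

Here $K$ *ensures* $\gamma$ if $\rho,|h|\Vdash\gamma$ for all $\rho\in[K]$, and *admits* $\gamma$ if this holds for some $\rho\in[K]$. The Boolean connectives, "next" $\mathsf X$, and "until" $\mathsf U$ have their usual meanings. The law *implements* a formula $\varphi$, also called a regulation, if $s_0\Vdash\varphi$.

For $k=0$, item 4 is the strategy operator of ATL\* [Alur et al. 2002]. We write $\Box\gamma$ for $\langle\varnothing\rangle(\gamma)$. A strategy of agent $a$ is *permitted* if it ensures $d_a$. The four permissions are then:

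| Modality | Definition | Reading |
|---|---|---|
| $\mathsf{WA}_a\gamma$ | $\langle a\rangle(d_a;\gamma)$ | some permitted strategy admits $\gamma$ |
| $\mathsf{WE}_a\gamma$ | $\langle a\rangle(d_a\wedge\gamma)$ | some permitted strategy ensures $\gamma$ |
| $\mathsf{SE}_a\gamma$ | $\neg\langle a\rangle(\gamma;\neg d_a)$ | every strategy ensuring $\gamma$ is permitted |
| $\mathsf{SA}_a\gamma$ | $\neg\langle a\rangle(\top;\gamma,\neg d_a)$ | every strategy admitting $\gamma$ is permitted |

We do not assume that a permitted strategy exists. A regulation can demand this with $\mathsf{WE}_a\top$. A regulation is *plain* if it can be written, using these abbreviations, with no explicit constant $d_a$.

### 3.1 Main Results

A *perfect* set is a nonempty closed set without isolated points. A *Bernstein colouring* is a map $\chi:\Omega\to V$ that takes every value on every perfect set. One exists by the usual transfinite recursion, because there are at most continuum many perfect sets and each has continuum many points.

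**Theorem 1 (arbitrary laws).** *Given a finite transition system and a regulation $\varphi$, it is decidable whether some law implements $\varphi$. If so, one can compute ω-regular sets $E_v$, for $v\in V$, that cover $\Omega$ and have the following property. For every Bernstein colouring $\chi$, the regulation is implemented by the law*

$$D(\rho)=\begin{cases}\chi(\rho),&\text{if }\rho\in E_{\chi(\rho)},\\ \min\{v\mid\rho\in E_v\},&\text{otherwise.}\end{cases}\tag{1}$$

**Theorem 2 (finite-state laws).** *Given a finite transition system and a regulation $\varphi$, it is decidable whether a finite-state law implements $\varphi$, and such a law can be computed if it exists. It exists in each of the following cases:*

1. *a Borel law implements $\varphi$;*
2. *some law implements $\varphi$, and $\varphi$ is plain;*
3. *some law implements $\varphi$, there is only one agent, and each action has a unique next state.*

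**Theorem 3 (separation).** *There are a finite deterministic two-agent system and a regulation that is implemented by some law but by no Borel law.*

### 3.2 Classical Tools

We use the Baire category theorem and four other known results.

- **T1.** Each formula of linear temporal logic can be effectively translated into a deterministic Muller automaton. Acceptance by such an automaton depends only on the set of states visited infinitely often [McNaughton 1966; Thomas 1997].
- **T2.** The monadic second-order theory of the full $m$-ary tree is decidable, uniformly in $m$. If a formula is satisfied by some tuple of sets of nodes, then one can compute a tuple of regular sets that satisfies it [Rabin 1969; 1972].
- **T3.** In a two-player turn-based game of perfect information with a Borel winning set, one player has a winning strategy [Martin 1975].
- **T4.** Every uncountable Borel subset of $\Omega$ contains a perfect set [Kechris 1995, Theorem 13.6].

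## 4 Separation

*Proof of Theorem 3.* We formalise (R2). In the initial state, each of the agents $a$ and $b$ discharges or abstains. If either abstains, the system enters an absorbing state in which each agent has one action. Otherwise it alternates forever between two states labelled $\mathit{dead}$. In the first only $a$ has a choice, between actions 0 and 1. In the second only $b$ has this choice. Consider the regulation

$$\Box(\mathsf X\neg\mathit{dead}\to d_a\wedge d_b)\;\wedge\;\Box(d_a\vee d_b)\;\wedge\;\neg\mathsf{WA}_a\mathsf X\mathit{dead}\;\wedge\;\neg\mathsf{WA}_b\mathsf X\mathit{dead}.$$

Identify the plays on which the fish die with $\{0,1\}^\omega$. Suppose that $D$ implements the regulation, and let $Z$ be the set of these plays that lie in $D_a$. By the first and third conjuncts, $a$ cannot force $Z$ in the alternating game. By the second conjunct, the complement of $Z$ lies in $D_b$. So, by the first and fourth conjuncts, $b$ cannot force this complement. Thus $Z$ is undetermined, and $D$ is not Borel by T3.

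Conversely, an undetermined set $Z\subseteq\{0,1\}^\omega$ exists [Gale and Stewart 1953]. Give the verdict $\{a\}$ on $Z$, the verdict $\{b\}$ on its complement, and the verdict $\{a,b\}$ when the fish survive. All four conjuncts then hold. ∎

## 5 Certificates

Fix a system and a regulation $\varphi$. We replace a law, which labels plays, by a *certificate*, which labels histories with letters from a finite alphabet. This section defines certificates and proves them sound. Section 6 proves them complete.

Let $\Sigma$ be the set of subformulae of $\varphi$. Let $\mathcal G$ be the set of goals that are arguments of strategy operators in $\varphi$. Consider a labelling $\lambda:H\to2^\Sigma$. For $\gamma\in\mathcal G$ and $\rho\in[h]$, let

$$\|\gamma\|_h(\rho)\subseteq V$$

be the set of verdicts $v$ that make $\gamma$ true on $\rho$ at time $|h|$. In this evaluation, the maximal formulae inside $\gamma$ are read from $\lambda$, and the remaining constants $d_a$ are read from $v$. By induction on goals, the condition $v\in\|\gamma\|_h(\rho)$ defines a Borel set of plays.

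For a map $\ell$ from $H$ to a finite set, let $\inf(\rho)$ be the set of values that $\ell$ takes infinitely often along $\rho$. The next lemma lets a single such map track the goals started at all histories. It uses the standard device of ordering automaton runs by age.

**Lemma 1.** *One can compute a finite set $\Lambda$ such that every labelling $\lambda$ has a map $\ell:H\to\Lambda$ with the following property. Each $[h]$ is a countable union of closed sets, called $h$-cells, on each of which $\inf(\rho)$ determines $\|\gamma\|_h(\rho)$ for all $\gamma\in\mathcal G$.*

*Proof.* Apply T1 to each pair of a goal in $\mathcal G$ and a verdict, and take the product automaton. Let $q_0$ be its initial state. Start a copy of it at $h$, reading $\lambda$ along $\rho$. The states that this copy visits infinitely often determine every $\|\gamma\|_h(\rho)$.

Let $\Lambda$ be the set of repetition-free lists of states, and put $\ell(s_0)=(q_0)$. To obtain the list at a child of $u$, apply the letter $\lambda(u)$ to each entry of $\ell(u)$, append $q_0$, and keep only the first occurrence of each state.

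The current state of the copy started at $h$ always occurs in the list, and its index never increases. For each $j$ and each $m\ge|h|$, take as a cell the plays through $h$ on which this index equals $j$ at all times from $m$ onwards. These sets are closed and cover $[h]$. On such a cell, the states visited infinitely often by the copy are the $j$-th entries of the lists in $\inf(\rho)$. ∎

A draft is an unfinished law, which may leave several verdicts open on a play.

**Definition 4.** A *draft* consists of a map $\ell:H\to\Lambda$ and sets $N_{\Gamma,v}\subseteq H$, for $\Gamma\subseteq\Lambda$ and $v\in V$. The verdicts that it leaves open on $\rho$ are

$$E(\rho)=\{v\mid\text{infinitely many prefixes of }\rho\text{ lie in }N_{\inf(\rho),v}\}.$$

The condition $v\in E(\rho)$ is Borel. Relative to a history $h$, a goal $\gamma$ is *certain* on $\rho$ if $E(\rho)\subseteq\|\gamma\|_h(\rho)$. It is *impossible* on $\rho$ if these two sets are disjoint.

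**Definition 5.** A *certificate* is a labelling $\lambda$ together with a draft, satisfying the following conditions for every history $h$ and every formula $\theta=\langle B\rangle(\alpha;\beta_1,\dots,\beta_k)$ in $\Sigma$.

- **C1.** Every $E(\rho)$ is nonempty, $\varphi\in\lambda(s_0)$, and $\lambda$ respects $\pi$ and the Boolean connectives.
- **C2.** If $\theta\in\lambda(h)$, then there is a $B$-strategy at $h$ such that $\alpha$ is certain on all of its plays and each $\beta_j$ is certain on one of them.
- **C3.** If $\theta\notin\lambda(h)$, then every $B$-strategy $K$ at $h$ satisfies at least one of the following:
  - **(a)** $\alpha$ is impossible on some play of $K$;
  - **(b)** one cannot choose plays $\rho_1,\dots,\rho_k\in[K]$ and verdicts $v_j\in E(\rho_j)\cap\|\alpha\|_h(\rho_j)\cap\|\beta_j\|_h(\rho_j)$ so that equal plays receive equal verdicts;
  - **(c)** $[K]$ has a perfect subset on no play of which $\alpha$ is certain.

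The certificate is *strict* if (a) or (b) always holds in C3. Note that (b) is false when $k=0$.

Options (a) and (b) defeat a strategy however the draft is finished. Option (c) leaves enough room for a Bernstein colouring to defeat it.

**Lemma 2 (soundness).** *Take a certificate and put $E_v=\{\rho\mid v\in E(\rho)\}$. For every Bernstein colouring, law (1) implements $\varphi$. If the certificate is strict, then every law with $D(\rho)\in E(\rho)$ for all $\rho$ implements $\varphi$.*

*Proof.* In both cases $D(\rho)\in E(\rho)$. We show by induction on $\theta\in\Sigma$ that $h\Vdash\theta$ if and only if $\theta\in\lambda(h)$. Condition C1 covers variables and connectives.

Let $\theta=\langle B\rangle(\alpha;\beta_1,\dots,\beta_k)$. By the induction hypothesis, an argument $\gamma$ of $\theta$ holds on $\rho$ at time $|h|$ exactly when $D(\rho)\in\|\gamma\|_h(\rho)$. So certain goals are true and impossible goals are false. If $\theta\in\lambda(h)$, then C2 gives $h\Vdash\theta$.

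Suppose that $\theta\notin\lambda(h)$ but that a strategy $K$ witnesses $h\Vdash\theta$. Then (a) fails. So does (b), as one sees by taking plays that satisfy the $\beta_j$, with their actual verdicts. This contradiction finishes the strict case.

In the remaining case (c) holds. Hence, for some verdict $v$, the Borel set

$$\{\rho\in[K]\mid v\in E(\rho)\setminus\|\alpha\|_h(\rho)\}$$

is uncountable. By T4, it contains a play $\rho$ with $\chi(\rho)=v$. Then $D(\rho)=v$ by (1). So $K$ does not ensure $\alpha$, a contradiction. ∎

## 6 Completeness

We construct a certificate from a law by recording how the law behaves on countably many closed sets. For a Borel law, each inability of a group is witnessed by a counterstrategy, which supplies one such set. For an arbitrary law there may be no counterstrategy, and each of continuum many strategies may fail for a different reason. We show that countably many closed sets still suffice.

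### 6.1 Saturated Families

Fix a map $\ell:H\to\Lambda$. For a group $B$ and any set $Z\subseteq\Omega$, let $\mathrm{Win}_B(Z)$ be the set of histories at which there is a $B$-strategy $K$ with $[K]\subseteq Z$. We omit $B$ when it is clear. The set $\mathrm{Win}(Z)$ grows with $Z$. If a choice at $u$ is contained in $\mathrm{Win}(Z)$, then $u\in\mathrm{Win}(Z)$.

We need two ways of building winning strategies. The first follows a single play. Let $\mathrm{Spine}(Z,u)$ be the set of plays $\rho\in[u]$ such that, for each $n>|u|$, all *other* members of the choice containing $\rho|n$ lie in $\mathrm{Win}(Z)$. This set is closed, whatever $Z$ is.

**Lemma 3.** *There is a strategy $K$ at $u$ with $\rho\in[K]\subseteq Z$ if and only if $\rho\in Z\cap\mathrm{Spine}(Z,u)$.*

*Proof.* If $[K]\subseteq Z$, then all nodes of $K$ lie in $\mathrm{Win}(Z)$, which gives one direction. For the other, make the choices that contain the prefixes of $\rho$. When the history first leaves $\rho$, it is in $\mathrm{Win}(Z)$, so switch to a winning strategy there. ∎

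The second way cycles through targets, as in McNaughton's [1993] solution of Muller games. For $Y\subseteq H$, $g\in\Lambda$, and $x\in H$, let $\mathrm{Hit}(Y,g,x)$ be the set of plays that pass through a proper extension $y$ of $x$ with $y\in Y$ and $\ell(y)=g$.

Given $B$, $Z$, a closed set $F$, a nonempty $\Gamma\subseteq\Lambda$, and a history $w$, define sets $Y_\xi$ indexed by ordinals:

- $Y_0$ consists of the extensions $x$ of $w$ such that $[x]$ meets $F$ and all values of $\ell$ from $w$ to $x$ lie in $\Gamma$;
- $Y_{\xi+1}=\{x\in Y_\xi\mid x\in\mathrm{Win}(Z\cup\mathrm{Hit}(Y_\xi,g,x))\text{ for all }g\in\Gamma\}$;
- at limit ordinals, take intersections.

Since $H$ is countable, this decreasing sequence has countably many values and reaches a fixed point $Y_\infty$.

**Lemma 4.** *If every $\rho\in F$ with $\inf(\rho)=\Gamma$ lies in $Z$, then $Y_\infty\subseteq\mathrm{Win}(Z)$.*

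*Proof.* Play in phases whose targets run cyclically through $\Gamma$. A phase that starts at $x\in Y_\infty$ with target $g$ follows a winning strategy for $Z\cup\mathrm{Hit}(Y_\infty,g,x)$. It ends at the first proper extension $y\in Y_\infty$ of $x$ with $\ell(y)=g$.

If some phase never ends, then the play is in $Z$. Otherwise, infinitely many of its prefixes lie in $Y_0$. The play then belongs to the closed set $F$, eventually uses only labels in $\Gamma$, and sees each of them infinitely often. So it is again in $Z$. ∎

**Definition 6.** A countable family $\mathcal Z$ of subsets of $\Omega$ is *saturated* if

1. it is closed under finite unions and intersections;
2. it contains $\mathrm{Spine}_B(Z,u)$ for all $Z\in\mathcal Z$, all $B$, and all $u$;
3. it contains $\mathrm{Hit}(Y_\xi,g,x)$ for all $\xi,g,x$, whenever the sequence $Y_\xi$ is defined from some $Z\in\mathcal Z$, some closed $F\in\mathcal Z$, and any $B,\Gamma,w$.

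Each rule produces countably many sets from finitely many. Therefore every countable family extends to a saturated one.

### 6.2 Winning Without Determinacy

The next lemma considers a strategy that is known to win on all but countably many plays and is not known to lose on any. Such a strategy may well lose. Nevertheless, some strategy wins.

**Lemma 5.** *Let $\mathcal Z$ be saturated, let $Z\in\mathcal Z$, and let $K$ be a $B$-strategy. Suppose that*

1. *no play of $K$ lies in a closed member of $\mathcal Z$ that is disjoint from $Z$;*
2. *for all but countably many $\rho\in[K]$, there is a closed $F\in\mathcal Z$ containing $\rho$ such that every $\rho'\in F$ with $\inf(\rho')=\inf(\rho)$ lies in $Z$.*

*Then $K\subseteq\mathrm{Win}(Z)$.*

*Proof.* Both hypotheses are preserved when $K$ is replaced by $K_u$, or $Z$ by a larger member of $\mathcal Z$. So, if the lemma fails, there is a counterexample $(Z,K)$ whose root $r$ is outside $\mathrm{Win}(Z)$. For such a counterexample, let $L$ be the subtree of $K$ reachable from $r$ without entering $\mathrm{Win}(Z)$. Choose the counterexample so that $\ell$ takes as few values as possible on $L\setminus\{r\}$.

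Every node of $L$ has a child in $L$, since otherwise it would lie in $\mathrm{Win}(Z)$. Thus every node of $L$ lies on a play in $[L]$.

**Claim 1.** *The set $[L]$ is perfect.*

*Proof of Claim.* Otherwise $[L_u]=\{\rho\}$ for some $u\in L$. Every step of $K$ that leaves $\rho$ from $u$ onwards then enters $\mathrm{Win}(Z)$. So $\rho\in\mathrm{Spine}(Z,u)$. This is a closed member of $\mathcal Z$. It is disjoint from $Z$ by Lemma 3, because $u\notin\mathrm{Win}(Z)$. This contradicts hypothesis 1. ⊠

Choose $u\in L\setminus\{r\}$ for which $\Gamma=\ell(L_u)$ is smallest.

**Claim 2.** *There are $w\in L_u$ and a closed $F\in\mathcal Z$ such that $[L_w]\subseteq F$ and every $\rho\in F$ with $\inf(\rho)=\Gamma$ lies in $Z$.*

*Proof of Claim.* By the choice of $u$, we have $\ell(L_x)=\Gamma$ for all $x\in L_u$. Hence the plays with $\inf(\rho)=\Gamma$ are comeagre in $[L_u]$. By Claim 1, they remain comeagre after the countably many exceptions in hypothesis 2 are removed.

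Each remaining play lies in a closed $F\in\mathcal Z$ with the second stated property. There are only countably many such sets. By the Baire category theorem, one of them has nonempty interior in $[L_u]$, and so contains some $[L_w]$. ⊠

Let $Y_\xi$ be the sequence defined from $B,Z,F,\Gamma,w$.

**Claim 3.** *$L_w\subseteq Y_\xi$ for every $\xi$.*

*Proof of Claim.* The case $\xi=0$ follows from Claim 2 and $\ell(L_w)=\Gamma$. Limit stages are immediate. Suppose that $L_w\subseteq Y_\xi$, take $x\in L_w$ and $g\in\Gamma$, and put

$$Z'=Z\cup\mathrm{Hit}(Y_\xi,g,x).$$

Then $Z'\in\mathcal Z$. If $x\notin\mathrm{Win}(Z')$, then $(Z',K_x)$ is another counterexample. Its subtree $L'$ is contained in $L_x$, because $\mathrm{Win}(Z)\subseteq\mathrm{Win}(Z')$.

Any $y\in L_x\setminus\{x\}$ with $\ell(y)=g$ lies in $Y_\xi$. Hence $[y]\subseteq Z'$, and so $y\notin L'$. Thus $\ell(L'\setminus\{x\})\subseteq\Gamma\setminus\{g\}$. Since $\Gamma\subseteq\ell(L\setminus\{r\})$, this contradicts the choice of $(Z,K)$. Therefore $x\in\mathrm{Win}(Z')$ for each $g\in\Gamma$, which means that $x\in Y_{\xi+1}$. ⊠

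By Claim 3, $w\in Y_\infty$. By Claim 2 and Lemma 4, $w\in\mathrm{Win}(Z)$. This contradicts $w\in L$. ∎

### 6.3 Canonical Certificate

Suppose that $D$ implements $\varphi$. Let $\lambda(h)$ be the set of formulae in $\Sigma$ that are true at $h$, and take $\ell$ from Lemma 1. For $\alpha\in\mathcal G$, put

$$Z_{\alpha,h}=\{\rho\in[h]\mid D(\rho)\in\|\alpha\|_h(\rho)\}.$$

This is the set of plays through $h$ that actually satisfy $\alpha$.

Consider a formula $\langle B\rangle(\alpha;\dots)\in\Sigma$, a history $h$, and an extension $u\notin\mathrm{Win}_B(Z_{\alpha,h})$ of $h$. A *blocker* for these data is a closed set that is disjoint from $Z_{\alpha,h}$ and meets $[K]$ for every $B$-strategy $K$ at $u$. We say that $D$ *has blockers* if one exists for all such data.

**Lemma 6 (completeness).** *If a law $D$ implements $\varphi$, then there is a certificate. If $D$ also has blockers, then there is a strict certificate.*

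*Proof.* Take a saturated family $\mathcal Z$ that contains:

- all cells and all sets $Z_{\alpha,h}$;
- for each history and each formula $\langle B\rangle(\alpha;\beta_1,\dots,\beta_k)\in\Sigma$ true there, the set $[K]$ for one witnessing strategy $K$, and for each $j$ the singleton of one play of $K$ satisfying $\beta_j$;
- if $D$ has blockers, one blocker for each choice of the data above.

Let $E(\rho)$ consist of the verdicts $v$ such that

$$\text{every closed }F\in\mathcal Z\text{ containing }\rho\text{ contains some }\rho'\text{ with }\inf(\rho')=\inf(\rho)\text{ and }D(\rho')=v.$$

Taking $\rho'=\rho$ shows that $D(\rho)\in E(\rho)$. Hence C1 holds.

**Claim 4.** *The map $E$ comes from a draft.*

*Proof of Claim.* We use the standard coding of $F_\sigma$ sets by sets of nodes. Fix $\Gamma$ and $v$. List as $F_0,F_1,\dots$ the closed members of $\mathcal Z$ containing no play $\rho'$ with $\inf(\rho')=\Gamma$ and $D(\rho')=v$. Let $n(u)$ be the least $n$ such that $F_n$ meets $[u]$, or $\infty$ if there is none. This value never decreases along a play.

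Put $u$ in $N_{\Gamma,v}$ if $n(u)$ is infinite or exceeds the value at the parent of $u$. A play has finitely many prefixes in $N_{\Gamma,v}$ exactly when this value is eventually a finite constant. Since the $F_n$ are closed, this happens exactly when the play lies in some $F_n$. For plays with $\inf(\rho)=\Gamma$, that is the condition $v\notin E(\rho)$. ⊠

**Claim 5.** *Let $F\in\mathcal Z$ be closed, $\rho\in F\cap[h]$, and $v\in E(\rho)$. Then some $\rho'\in F\cap[h]$ satisfies $D(\rho')=v$ and $\|\gamma\|_h(\rho')=\|\gamma\|_h(\rho)$ for all $\gamma\in\mathcal G$.*

*Proof of Claim.* Apply the definition of $E$ to the intersection of $F$ with an $h$-cell containing $\rho$. ⊠

By Claim 5, a goal in $\mathcal G$ that is true throughout $F\cap[h]$ is certain there, and one that is false throughout is impossible there. Applying this to the chosen strategies and singletons gives C2.

To prove C3, let $\theta=\langle B\rangle(\alpha;\beta_1,\dots,\beta_k)$ be false at $h$, and write $Z=Z_{\alpha,h}$. Suppose that a $B$-strategy $K$ at $h$ satisfies neither (a) nor (b). Suppose also that either $D$ has blockers or (c) fails. We derive a contradiction, which proves both parts of the lemma.

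**Claim 6.** *$K\subseteq\mathrm{Win}(Z)$.*

*Proof of Claim.* Since (a) fails, Claim 5 shows that hypothesis 1 of Lemma 5 holds. If $D$ has blockers, this suffices: for $u\in K\setminus\mathrm{Win}(Z)$, the chosen blocker would meet $[K_u]$.

Otherwise (c) fails. By T4, $\alpha$ is then certain on all but countably many plays of $K$. Let $\rho$ be a play of $K$ on which $\alpha$ is certain. For each $v\notin E(\rho)$, choose a closed member of $\mathcal Z$ that contains $\rho$ and witnesses $v\notin E(\rho)$. Let $F$ be the intersection of these finitely many sets with an $h$-cell containing $\rho$. If $\rho'\in F$ and $\inf(\rho')=\inf(\rho)$, then

$$D(\rho')\in E(\rho)\subseteq\|\alpha\|_h(\rho)=\|\alpha\|_h(\rho').$$

Hence $\rho'\in Z$. So hypothesis 2 holds as well, and Lemma 5 applies. ⊠

Since (b) fails, there are plays $\rho_j$ and verdicts $v_j$ as described there. Choose $n\ge|h|$ so that distinct plays among the $\rho_j$ have distinct prefixes $u_j=\rho_j|n$. By Claim 6, $\rho_j\in\mathrm{Spine}(Z,u_j)$.

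Apply Claim 5 to this closed set and the verdict $v_j$, once for each distinct play. This gives plays $\rho'_j\in\mathrm{Spine}(Z,u_j)$ that satisfy both $\alpha$ and $\beta_j$ under $D$. Moreover, $\rho_i'=\rho_j'$ whenever $u_i=u_j$.

Now follow $K$ up to length $n$. At $u_j$, continue with a winning strategy for $Z$ that has $\rho'_j$ among its plays, which exists by Lemma 3. At every other node of $K$ of length $n$, continue with any winning strategy for $Z$, which exists by Claim 6. The resulting strategy ensures $\alpha$ and admits every $\beta_j$. Thus $h\Vdash\theta$, a contradiction. ∎

## 7 Decidability and Normal Forms

**Lemma 7.** *It is decidable whether a certificate exists. If so, one can compute a certificate for which all sets $E_v$ are ω-regular. The same holds for strict certificates.*

*Proof.* View $H$ as a regular set of words over the finite alphabet of pairs $(\delta,s)$. A labelling and a draft are coded by a tuple of subsets of $H$, whose length is computable by Lemma 1.

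Plays and strategies are definable kinds of subsets of $H$. A perfect set is coded by a nonempty subtree in which each node has two incomparable extensions. The statements $\inf(\rho)=\Gamma$, $v\in E(\rho)$, and $v\in\|\gamma\|_h(\rho)$ are expressible in monadic second-order logic. Therefore Definition 5 is expressible too, with or without strictness.

Apply T2. If $\ell$ and the sets $N_{\Gamma,v}$ are regular, then Definition 4 gives an automaton for each $E_v$. ∎

*Proof of Theorem 1.* By Lemmas 2 and 6, some law implements $\varphi$ exactly when a certificate exists. Lemma 7 decides this and computes the sets $E_v$. They cover $\Omega$ by C1, and law (1) implements $\varphi$ by Lemma 2. ∎

*Proof of Theorem 2.* If a law with blockers implements $\varphi$, then there is a strict certificate by Lemma 6. If there is a strict certificate, then Lemma 7 computes one with ω-regular sets $E_v$. The law $\rho\mapsto\min E(\rho)$ is then finite-state, and it implements $\varphi$ by Lemma 2.

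*Case 1.* If $D$ is Borel, then so is each $Z_{\alpha,h}$. Consider the game from $u\notin\mathrm{Win}(Z_{\alpha,h})$ in which $B$ repeatedly picks a choice and an opponent picks one of its members. By T3, the opponent has a strategy that avoids $Z_{\alpha,h}$. A history determines the choices made along it, so the plays consistent with this strategy form a closed set. This set is a blocker.

Finite-state laws are Borel. Hence a finite-state implementation exists exactly when a strict certificate does. This also proves decidability.

*Case 2.* Let $D$ implement a plain regulation. We construct a Borel implementation and apply Case 1. Consider a history $h$ and a permission subformula, with agent $a$ and goal $\gamma$, that is true at $h$. Since the regulation is plain, the set $Z$ of plays through $h$ satisfying $\gamma$ is Borel. Select a subset of $D_a$ as follows.

- For $\mathsf{WA}_a\gamma$ or $\mathsf{WE}_a\gamma$, select the closed set $[K]$ for one witnessing strategy $K$.
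- For $\mathsf{SE}_a\gamma$, select the plays of all strategies of $a$ at $h$ that ensure $\gamma$. By Lemma 3, they form the Borel set $Z\cap\mathrm{Spine}(Z,h)$.
- For $\mathsf{SA}_a\gamma$, select the set $T$ of plays of all strategies of $a$ at $h$ that admit $\gamma$. It contains $Z$. Any $\rho\in T\setminus Z$ shares a strategy with some $\rho'\in Z$. Let $u$ be the shortest prefix of $\rho$ that is not a prefix of $\rho'$. The strategy can be changed freely from $u$ onwards, so $[u]\subseteq T$. Thus $T$ is the union of $Z$ and an open set.

Let $D'_a\subseteq D_a$ be the union of the countably many sets selected for $a$. Then $D'$ is Borel.

By induction, each subformula of the plain regulation has the same truth value under $D$ and $D'$ at every history. Indeed, the goals keep their meanings by the induction hypothesis. True permissions stay true by construction. False permissions stay false, because no new strategy has become permitted.

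*Case 3.* Here every law has blockers. Let $u\notin\mathrm{Win}_B(Z_{\alpha,h})$. If $B=\varnothing$, take the singleton of a play through $u$ outside $Z_{\alpha,h}$. If $B=\mathcal A$, then strategies are single plays, so $[u]$ is a blocker. ∎

Finally, we return to the factory's question, and to whether a given law restricts the agents more than necessary.

**Corollary 1.** *For finite transition systems, the following problems are decidable, both over all laws and over Borel laws:*

1. *whether every law implementing $\varphi$ also implements $\psi$;*
2. *whether a given finite-state implementation $D^0$ of $\varphi$ is maximally permissive, meaning that no other implementation $D$ has $D_a\supseteq D^0_a$ for all $a$.*

*Proof.* For the first problem, test whether $\varphi\wedge\neg\psi$ is implementable.

For the second, take the product of the system with deterministic Muller automata for the sets $D_a^0$, and name their states by new variables. The tree of histories is unchanged up to isomorphism. Membership in $D^0_a$ is now expressed by a goal $\eta_a$. The law $D^0$ fails to be maximally permissive exactly when

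$$\varphi\;\wedge\;\Box\bigwedge_a(\eta_a\to d_a)\;\wedge\;\neg\Box\bigwedge_a(d_a\to\eta_a)$$

is implementable. Apply Theorem 1 or Theorem 2. ∎

## 8 Conclusion and Future Research

We have allowed multi-step deontic constraints to be arbitrary sets of plays. In a given finite system with perfect information, consistency and entailment of regulations remain decidable. Borel laws, including long-run average quotas, implement no regulation of our language that automata cannot. Undetermined laws do implement more, and a single Bernstein colouring accounts for all of the difference.

Three questions are not settled here. The first is the exact complexity of the two decision problems. The second is validity over all transition systems, and with it a multi-step counterpart of Shi's axiomatisation. The third concerns laws that see only part of a play, such as one agent's own actions. Our construction chooses verdicts separately for different plays and does not preserve such a restriction.
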